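# Memory-Driven Retrieval by Alternating Minimization for Multilinear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies randomly initialized alternating minimization for a regression task whose response is a product of $K\ge3$ Gaussian linear measurements in dimension $N$, plus noise of variance $\Delta$. When every update receives fresh data, batches of $N^{K-1-\varepsilon}$ samples teach the algorithm nothing in polynomial time. We prove that when one dataset is reused, $N^{1+\delta}$ samples suffice for arbitrarily small $\delta>0$, provided $\Delta<1$. Each run then retrieves the targets with probability at least $1/2-o(1)$, and does so exactly if $\Delta=0$. The gain comes from the memory term of the dynamics, which multiplies the overlap by $(3+\Delta)^2/(8(1+\Delta))$ per iteration, whatever the value of $K$. We determine the retrieval time to leading order and show that $\Delta=1$ is a sharp algorithmic critical point for retrieval in logarithmic time.

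## 1 Introduction

Alternating minimization (AM) cycles through the blocks of variables of an objective $\mathcal L(u_1,\dots,u_K)$ and minimizes over each in turn:

$$u_k^t=\arg\min_{u}\ \mathcal L(u_1^t,\dots,u_{k-1}^t,\,u,\,u_{k+1}^{t-1},\dots,u_K^{t-1}),\qquad k=1,\dots,K,\quad t=1,2,\dots\tag{1}$$

For two blocks, convergence from a random start has been proved for Gaussian matrix sensing [3] and for bilinear regression with fresh data at every update [2]. In practice the same data serve all updates. Okajima and Takahashi [1] analyzed this full-batch setup for bilinear regression by the replica method, and found an effective process with a memory term that is absent from the online setup. A rigorous state evolution for a class of such algorithms was later given in [4].

The analysis in [1] covers a bounded number of iterations, during which a random initialization acquires no overlap with the target. It leaves open what the memory does over a diverging number of iterations, and whether AM has an algorithmic critical point. We answer both questions for the version of that model with $K\ge3$ factors, where the memory turns out to change the exponent of the sample complexity.

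With $K$ factors, the response has information exponent $K$ in the sense of [5], which suggests that local methods need about $N^{K-1}$ samples. A spectral method applied to transformed labels, as in [6], needs only a nearly linear number. The issue is whether an ordinary fitting procedure can do as well unaided.

Reusing a batch can act as a label transformation for gradient descent within a bounded number of passes [7, 8, 9]. For targets with a sign symmetry, such as ours, the full-batch dynamics must instead be followed for a diverging time. In that setting, [10] proves that full-batch descent saves a logarithmic factor over online descent for a truncated quadratic link.

Statistical physics offers a prediction for the diverging time scale. The dynamics should first reach marginally stable *threshold states* [15], and should then find the signal exactly when these states are unstable in its direction [11, 12]. Montanari and Wang [13] rigorously locate such an instability in the Hessian after a bounded number of gradient steps, and leave its connection to logarithmic times as an open problem. Logarithmic times have been reached for approximate message passing [14], whose Onsager correction cancels the memory. Here we prove the whole scenario for unmodified AM.

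The proof builds on several earlier ideas. The threshold energy of pure spherical spin glasses is known to be attained by low-temperature Langevin dynamics [16] and to bound all Lipschitz algorithms [17]; Lemma 3 is an analogue of the latter bound. We also use Gaussian conditioning [18, 19], a tree basis for iterative algorithms in the spirit of [20], and the leave-one-out and random-sign constructions of [21].

**Summary of main results.**

- We derive a closed equation for the overlap, with an explicit limiting memory kernel, valid for $O(\log N)$ iterations (Section 3).
- For $\Delta<1$, full-batch AM retrieves the targets from $N^{1+\delta}$ samples. We obtain the exact growth rate of the overlap, which is $9/8$ without noise, and the retrieval time (Subsection 4.1).
- For $\Delta\ge1$, the overlap stays at the level of a random guess for $O(\log N)$ iterations (Subsection 4.2).
- Online AM fails for every $\Delta$ with batches of up to $N^{K-1-\varepsilon}$ samples (Subsection 4.3).

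## 2 The model

Fix $K\ge3$, $\Delta\ge0$ and $\delta\in(0,1)$. The targets are unit vectors $u_1^\star,\dots,u_K^\star\in\mathbb R^N$. We observe $P=\lceil N^{1+\delta}\rceil$ samples, with independent covariates $a_\mu^k\sim\mathcal N(0,I_N)$ and responses

$$y_\mu=\frac1{\sqrt{1+\Delta}}\Big(\prod_{k=1}^K\langle a_\mu^k,u_k^\star\rangle+\sqrt\Delta\,\nu_\mu\Big),\tag{2}$$

where the $\nu_\mu$ are independent standard Gaussians. The prefactor gives $y_\mu$ unit variance and does not affect the directions of the iterates. We write $\kappa=P/N$.

The algorithm is (1) with the quadratic loss

$$\mathcal L(u_1,\dots,u_K)=\sum_{\mu=1}^P\Big(y_\mu-\prod_{k=1}^K\langle a_\mu^k,u_k\rangle\Big)^2,$$

started from independent uniform unit vectors $u_2^0,\dots,u_K^0$. We track the overlaps and the product cosine similarity,

$$m_k^t=\frac{\langle u_k^t,u_k^\star\rangle}{|u_k^t|},\qquad m^t=\prod_{k=1}^K m_k^t .$$

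In the *online* setup, each update in (1) uses a new independent batch instead.

"With high probability" (whp) means with probability tending to one as $N\to\infty$. The symbols $\lesssim$ and $\tilde O$ hide fixed powers of $\log N$. A bound with a factor $N^{o(1)}$ means that, for each fixed $\varepsilon>0$, it holds whp with a factor $N^{\pm\varepsilon}$, simultaneously for all indices involved. The letters $c,C$ denote positive constants.

## 3 Cavity analysis for alternating minimization

### 3.1 Alternating minimization without the signal

By rotation invariance, we take every target to be the first basis vector $e$. Put $Q=I-ee^{\mathsf T}$ and $\alpha_\mu^k=\langle a_\mu^k,e\rangle$.

Number the updates by $j=K(t-1)+k$, so that the initial vectors have indices $2-K,\dots,0$. We call $k$ the *mode* of $j$, write $a_\mu^j=a_\mu^k$, and write $j\equiv l$ when two indices have the same mode. Let $x_j=u_k^t/|u_k^t|$ and $m_j=\langle x_j,e\rangle$.

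Update $j$ has inputs $X_j=(x_l)_{l\in I_j}$, where $I_j=\{j-K+1,\dots,j-1\}$. For such a tuple $X$, define

$$w_\mu(X)=\prod_{l\in I_j}\langle a_\mu^l,x_l\rangle,\quad F(X)=\frac1{\sqrt{PN}}\sum_\mu y_\mu w_\mu(X)a_\mu^j,\quad G(X)=\frac1P\sum_\mu w_\mu(X)^2a_\mu^j(a_\mu^j)^{\mathsf T}.$$

We compare AM with the *null trajectory* $(z_j)$, which is AM on the same data restricted to $e^\perp$ and started from $z_l=Qx_l/|Qx_l|$. With $Z_j=(z_l)_{l\in I_j}$, the two sets of normal equations are

$$\lambda_jG(X_j)x_j=F(X_j),\qquad \sigma_jQG(Z_j)z_j=QF(Z_j),\tag{3}$$

where $\lambda_j,\sigma_j>0$ make $x_j,z_j$ unit vectors.

Let $w_\mu^{jl}$ be the product $w_\mu(Z_j)$ with the factor $l$ omitted, and set

$$H_{jl}=\frac1{\sqrt{PN}}\sum_\mu y_\mu w_\mu^{jl}a_\mu^j(a_\mu^l)^{\mathsf T},\qquad Q_j=Q-z_jz_j^{\mathsf T}.$$

To leading order, the response of the null trajectory to forces $f_j$ is

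$$v_j=\sigma_j^{-1}Q_j\Big(\sum_{l\in I_j}H_{jl}v_l+f_j\Big),\qquad v_l=0\ \text{ for } l\le0.\tag{4}$$

Write its solution as $v_j=\sum_{l=1}^j\Phi_{jl}f_l$. For $j\equiv l$, the correlation and response functions are

$$C(j,l)=\langle z_j,z_l\rangle,\qquad R(j,l)=N^{-1}\operatorname{tr}\Phi_{jl},$$

with $R(j,l)=0$ for $l\le0$. For $j\not\equiv p$, let $\Gamma(j,p)$ be the product of $C(l,l')$ over the $K-2$ pairs $l\in I_j$, $l'\in I_p$ with $l\equiv l'$. The *memory kernel* is

$$\Sigma(j,s)=\sum_{b=1}^{K-1}R(j-K+b,\,s+b)\,\Gamma(j,s+b),\qquad s\equiv j,\quad 2-K\le s<j.\tag{5}$$

### 3.2 Outline of the derivation

Throughout, $J=\lceil C_0\log N\rceil$ for an arbitrary constant $C_0$. The difficulty is that the signal grows slowly. An error estimate that loses a generic constant factor per update would overwhelm it long before time $J$.

We avoid this loss by an energy argument. No procedure using polylogarithmically many products with the covariate matrices can push the null energy above

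$$\sigma_\star=2\sqrt{K-1}.$$

The null trajectory comes arbitrarily close to $\sigma_\star$ in bounded time. From then on its Hessian cannot have an appreciably unstable direction, because the power method would find that direction and exceed $\sigma_\star$. Hence (4) grows subexponentially.

This stability lets us remove one sample at a time, which gives, up to $o(1)$,

$$\sigma_jR(j,l)=\mathbf 1\{j=l\}+\sum_{l\le s<j,\ s\equiv j}\Sigma(j,s)R(s,l).\tag{6}$$

It also lets us restore the coordinate $e$ perturbatively. That coordinate feels the same kernel as the others, multiplied by

$$\omega=\mathbb E\big[y_\mu^2(\alpha_\mu^k)^2\big]=\frac{3+\Delta}{1+\Delta}.$$

### 3.3 Memory kernel and overlap equation

Define positive numbers $h_r$ by

$$h(\zeta)=\sum_{r\ge1}h_r\zeta^r=\frac{1-\sqrt{1-\zeta}}2.$$

**Proposition 1.** *The null trajectory has the following properties.*

*(a) For fixed indices, $\sigma_j$, $C(j,l)$ and $\Sigma(j,s)$ converge in probability to nonnegative constants. The limits of $\sigma_j$ increase from $1$ to $\sigma_\star$. Whp, $1/2\le\sigma_j\le\sigma_\star+o(1)$ for all $j\le J$.*

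*(b) For every $\theta>1$ there is $C_\theta$ such that whp $\|\Phi_{jl}\|\le C_\theta\theta^{j-l}$ for all $1\le l\le j\le J$.*

*(c) For every $r\ge1$ and $\eta>0$ there is $j_0$ such that whp $|\Sigma(j,j-Kr)/\sigma_j-h_r|\le\eta$ for all $j_0\le j\le J$.*

Put

$$\pi_j=\sqrt{\frac{\kappa}{1+\Delta}}\ \prod_{l\in I_j}m_l,\qquad \bar m_j=N^{-1/2}+\max_{l\le j}|m_l|.$$

For a fixed $\gamma\in(0,1/2)$, let $\tau$ be the first $j$ with $|m_j|>N^{-\gamma}$.

**Proposition 2.** *There are random variables $\xi_j$ such that whp, for all $1\le j\le J$ with $j<\tau$,*

$$\sigma_jm_j=\omega\sum_{s<j,\ s\equiv j}\Sigma(j,s)m_s+\pi_j+\xi_j+O(E_j),\qquad E_j=N^{o(1)}\bar m_j(\kappa^{-1/2}+\bar m_j).\tag{7}$$

*The variables $\sqrt N m_l$ $(l\le0)$ and $\sqrt N\xi_j$ $(j\ge1)$ converge in finite-dimensional distributions to a centered Gaussian family. Its variances are positive and bounded, its covariances are nonnegative, and different modes are independent. Moreover $\max_{j\le J}|\xi_j|\lesssim N^{-1/2}$ whp, and*

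$$\mathbb P\big(|\xi_j|>jN^{-1/2}\text{ for some }j_0\le j\le J\big)\le C/j_0+o(1).\tag{8}$$

The proofs are in Appendices B and C.

**Relation to the online setup.** With fresh data there is no memory term, and the only drift is $\pi_j$. It has degree $K-1\ge2$ in the overlaps, so it is negligible at a random start. The memory term is linear. By Proposition 1(c), it sustains growth at a rate $\rho>1$ per iteration when $\omega h(1/\rho)=1$. Since $h(1)=1/2$, such a rate exists exactly when $\omega>2$, that is, when $\Delta<1$.

## 4 Characterization of the dynamics of alternating minimization

### 4.1 Retrieval from random initialization

For $\Delta<1$, define

$$\rho=\frac{\omega^2}{4(\omega-1)}=\frac{(3+\Delta)^2}{8(1+\Delta)},\qquad t_\star=\Big(1-\frac\delta{K-2}\Big)\frac{\log N}{2\log\rho}.$$

**Theorem 1.** *Let $\Delta<1$ and $\varepsilon\in(0,1)$.*

*(i) Whp, $|m_k^t|=N^{-1/2+o(1)}\rho^{\,t}$ for all $k$ and all $1\le t\le(1-\varepsilon)t_\star$. In particular, all these overlaps tend to zero.*

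*(ii) With probability at least $1/2-o(1)$,*

$$m^t\ge1-N^{o(1)}/\kappa\qquad\text{at }t=\lceil(1+\varepsilon)t_\star\rceil,$$

*and, if $\Delta=0$, also $u_1^t\otimes\dots\otimes u_K^t\to u_1^\star\otimes\dots\otimes u_K^\star$ as $t\to\infty$.*

*(iii) For any fixed number $n$ of independent initializations on the same data, the conclusion of (ii) holds for at least one run with probability at least $1-2^{-n}-o(1)$.*

The time $t_\star$ is when $\pi_j$ becomes comparable to the memory term. The factor $1/2$ is the probability that the overlaps then have a positive product, so that the two terms push in the same direction.

### 4.2 Impossible retrieval above the critical point

**Theorem 2.** *Let $\Delta\ge1$. For every $C$, whp $|m_k^t|\le N^{-1/2+o(1)}$ for all $k$ and all $1\le t\le C\log N$.*

Thus $\Delta=1$ is the critical point for retrieval in logarithmic time, for every $K\ge3$ and $\delta\in(0,1)$. Theorems 1 and 2 are proved in Appendix D.

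### 4.3 Impossible retrieval in the online setup

**Theorem 3.** *Let $\Delta\ge0$ and $\varepsilon>0$. Suppose every update uses a fresh batch of size $P'$, where $2N\le P'\le N^{K-1-\varepsilon}$. For every $C$, whp $|m_k^t|\le N^{-1/2+o(1)}$ for all $k$ and all $1\le t\le N^C$.*

The proof is in Appendix E.

## 5 Conclusion and discussion

For three or more factors, the memory of full-batch AM is what finds the signal. It lowers the required sample size from at least $N^{K-1-o(1)}$ per update to $N^{1+\delta}$ in total. The growth rate and the critical point are explicit because they depend only on the threshold energy, so the two-time equations never have to be solved.

Three questions remain open. We have not analyzed runs whose overlaps have a negative product at time $t_\star$, although we expect them to succeed too. Theorem 2 does not exclude retrieval after polynomially many iterations. Finally, our estimates need $\kappa\ge N^\delta$ and do not cover the proportional regime of [1].

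## Appendix A. Uniform and leave-one-out estimates

For a vector $x$ of mode $k$, put $[x]=|x|+\max_\mu|\langle a_\mu^k,x\rangle|$. Call $x$ *flat* if $[x]\lesssim1$. Let $L=\log^2N$. Whp, $|a_\mu^k|\le2\sqrt N$ and $|y_\mu|\lesssim1$ for all $\mu,k$, and $[x]\le L$ for $x=e$ and for the initial vectors.

We regard $\nu_\mu$ as the first coordinate of a covariate of an extra mode. We use the Hanson–Wright inequality [22] in the following form: for a standard Gaussian vector $g$, a fixed matrix $M$ and $u\ge1$,

$$\mathbb P\big(|g^{\mathsf T}Mg-\operatorname{tr}M|>u\|M\|_F\big)\le2e^{-cu}.$$

**Lemma 1.** *Fix $n\ge3$. Whp, for all modes $k_1,\dots,k_n$ and all vectors $x_1,\dots,x_n$,*

$$\Big|\frac1P\sum_\mu\prod_{r}\langle a_\mu^{k_r},x_r\rangle-\mathbb E\prod_r\langle a^{k_r},x_r\rangle\Big|\lesssim\kappa^{-1/2}|x_1||x_2|\big(|x_3|+\kappa^{-1/2}[x_3]\big)\prod_{r\ge4}[x_r],$$

*where the expectation treats the vectors as fixed.*

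*Proof.* By homogeneity, assume that all $|x_r|\le1$, that $[x_3]\le\sqrt\kappa$, and that $[x_r]\le1$ for $r\ge4$. Clip the third factor at $\pm\sqrt\kappa$ and the others at $\pm L$. This changes the expectation by less than any power of $1/N$.

The clipped product is bounded by $L^n\sqrt\kappa$ and has variance at most $L^{2n}$. Bernstein's inequality and an $N^{-5}$-net of the product of unit balls, of size $e^{O(N\log N)}$, bound its deviation uniformly by $\tilde O(\kappa^{-1/2})$.

Under our normalization, only the first two factors are ever clipped on the sample. By a union bound, whp every submatrix of at most $2N$ rows of a covariate matrix has squared norm $O(N\log N)$. So each of these two factors exceeds $L$ on fewer than $N$ samples. By Cauchy–Schwarz, those samples contribute $\tilde O(\sqrt\kappa N/P)=\tilde O(\kappa^{-1/2})$. ∎

For fixed $X$ we have $\mathbb EF(X)=\pi(X)e$, where $\pi(X)=\sqrt{\kappa/(1+\Delta)}\prod_l\langle x_l,e\rangle$, and $\mathbb EG(X)=\prod_l|x_l|^2I$. Let $\bar F,\bar G$ be the centered maps, and let $H_l(X)$ be the derivative of $\bar F$ in slot $l$. Since $K\ge3$, we have $H_l(Z_j)=H_{jl}$.

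For flat tuples $X,X'$ with $D=\sum_l|x_l-x'_l|$, Lemma 1 and telescoping give

$$|\bar F(X)|+\|H_l(X)\|\lesssim1,\qquad\|\bar G(X)\|\lesssim\kappa^{-1/2},\qquad|(\bar G(X)-\bar G(X'))x|\lesssim\kappa^{-1/2}D[x],\tag{A.1}$$

$$\|H_l(X)-H_l(X')\|\lesssim D+\kappa^{-1/2}\sum_{l'}[x_{l'}-x'_{l'}],\tag{A.2}$$

$$\bar F(X)-\bar F(X')=\sum_lH_l(X)(x_l-x_l')+\tilde O\big(D(D+\kappa^{-1/2})\big).\tag{A.3}$$

After update $j$, the loss equals $|y|^2-N\lambda_j^2\,x_j^{\mathsf T}G(X_j)x_j$, and it never increases. At the first update $|QF|\to1$, because the $Qa_\mu^1$ are independent of the weights. Hence, as long as the inputs are flat,

$$\lambda_j\ge(1-o(1))\lambda_l\ge1/2\qquad(1\le l\le j),\quad\text{and likewise for }\sigma_j.\tag{A.4}$$

**Leave-one-out trajectories.** Let $z_j^\mu$ be the null trajectory with sample $\mu$ omitted from all sums.

For the true trajectory we also prescribe the overlaps. Given $\hat m\in(N^{-3}\mathbb Z\cap[-1,1])^J$, start from the original initial vectors and define

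$$x_j'=\hat m_je+Q\Psi'_j/|\Psi'_j|,\qquad\Psi'_j=G^\mu(X_j')^{-1}F^\mu(X_j').$$

Here the superscript omits sample $\mu$, and undefined vectors are set to zero. These vectors are independent of sample $\mu$, and there are $e^{O(\log^2N)}$ choices of $(\mu,\hat m,j)$. So whp, for all these choices,

$$|\langle a_\mu^j,\Psi'_j\rangle|\le L|\Psi'_j|/2,$$

and the same holds in the null case.

Let $x_j^\mu$ be the trajectory for which $\hat m$ rounds the true overlaps, and put $d_j=x_j-x_j^\mu$. Call step $j$ *good* if $[x_j]\le L$ and $|d_j|\le N^{-1/2}\kappa^{-1/4}$ for every $\mu$. We use the same term for the null trajectory.

**Lemma 2.** *Whp, if $j\le J$ and all steps before $j$ are good, then $[x_j]\le L$ and*

$$d_j=\lambda_j^{-1}Q(I-x_jx_j^{\mathsf T})\sum_{l\in I_j}H_l(X_j)d_l+\tilde O(\kappa^{-1/2}D+P^{-1/2}),\qquad D=\sum_{l\in I_j}|d_l|.\tag{A.5}$$

*The same holds for the null trajectory, for which also $|\sigma_j-\sigma_j^\mu|\lesssim D+P^{-1/2}$.*

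*Proof.* The leave-one-out inputs are flat, because $[d_l]\le3\sqrt N|d_l|$. Write $F,G$ for the original quantities and $F',G',\Psi'$ for the leave-one-out ones. Then $G'=I+\tilde O(\kappa^{-1/2})$ and

$$G'(x_j-\Psi'/\lambda_j)=(F-F')/\lambda_j-(G-G')x_j.$$

The omitted sample contributes $\tilde O(P^{-1/2})$ to $F-F'$ and $\tilde O(P^{-1/2}[x_j])$ to $(G-G')x_j$. The two values of $\pi$ differ by $O(\sqrt\kappa N^{-3})$. By (A.1), (A.3) and (A.4),

$$x_j-\frac{\Psi'}{\lambda_j}=\frac1{\lambda_j}\sum_lH_l(X_j)d_l-\Big(1-\prod_l|x_l^\mu|^2\Big)x_j+\tilde O\big((\kappa^{-1/2}D+P^{-1/2})[x_j]\big).$$

The right side has norm $\tilde O(N^{-1/2}\kappa^{-1/4})[x_j]$. Therefore $|\langle a_\mu^j,x_j\rangle|\le L/2+o(1)[x_j]$ for every $\mu$, which gives $[x_j]\le L$. Normalizing $\Psi'$ removes the component along $x_j$ to first order and yields (A.5). The null case is the same computation on $e^\perp$, where $\sigma_j\lesssim1$ by (A.1). ∎

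In particular,

$$|d_j|\lesssim(\lambda_j^{-1}+\kappa^{-1/2})D+P^{-1/2}.\tag{A.6}$$

So a bound $|d_l|\le N^{o(1)}P^{-1/2}$ persists for any bounded number of further steps, and those steps are good.

## Appendix B. Proof of Proposition 1

### B.1 An energy bound for adaptive procedures

Let $A_k$ be the covariate matrix of mode $k$ restricted to $e^\perp$. These matrices are independent of $y$. On $(e^\perp)^K$, define the energy

$$T(x_1,\dots,x_K)=(PN)^{-1/2}\sum_\mu y_\mu\prod_k(A_kx_k)_\mu.$$

A *procedure* knows $y$ and maintains subspaces $V_k\subset e^\perp$ on which it knows $A_k$. Initially these have bounded dimension and are independent of the data. In each of $\tilde O(1)$ rounds, it chooses $k$ and $f\in\mathbb R^P$ from what it has seen, receives $A_k^{\mathsf T}f$, adds this vector to $V_k$, and learns $A_k$ on the enlarged space.

**Lemma 3.** *For any procedure, whp there is a multilinear form $B$ on $V_1\times\dots\times V_K$ with the following properties. It is at most $\sigma_\star+o(1)$ on unit vectors. Moreover, $T=B+\tilde O(\kappa^{-1/2})$ on arguments of bounded norm, all but at most two of which are flat.*

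*Proof.* By Gram–Schmidt, we may assume that the vectors $f$ submitted in each mode are orthonormal. List orthonormal basis vectors $b_s$ of the spaces in order of creation. Let $f_s$ be the vector that created $b_s$, with $f_s=0$ for the initial ones.

Consider a round in mode $k$. Given the past, the block of $A_k$ orthogonal to $V_k$ and to the earlier vectors $f$ of that mode is standard Gaussian. Hence $\langle f_s,A_kb_s\rangle$ is the norm of a standard Gaussian vector in dimension $N-\tilde O(1)$. The vector $A_kb_s$ is orthogonal to those earlier $f$, because $A_k^{\mathsf T}f\in V_k$. In the remaining directions it is a fresh standard Gaussian. Completing the missing directions with independent Gaussians gives

$$A_kb_s=g_s+\sqrt Nf_s+r_s,\qquad|r_s|\lesssim1,\tag{B.1}$$

where $g_s\sim\mathcal N(0,I_P)$ is independent of everything that precedes it.

For a set $S$ of $K-1$ indices, let $Y_S=P^{-1/2}y\prod_{s\in S}g_s$, with entrywise products. Whp $\|g_s\|_\infty\lesssim1$ and

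$$\langle Y_S,Y_{S'}\rangle=\mathbf 1\{S=S'\}+\tilde O(P^{-1/2}),\qquad\langle g_s,Y_S\rangle=\tilde O(1)\quad(s\notin S),$$

$$\langle f_s,Y_S\rangle=\tilde O(P^{-1/2})\quad(s<\max S).\tag{B.2}$$

The first two estimates follow from truncation and Hoeffding's inequality. The last follows by conditioning on everything before $g_{\max S}$.

Define $B(b_{s_1},\dots,b_{s_K})=\langle f_s,Y_S\rangle$, where $s$ is the largest index and $S$ consists of the others.

To compare $B$ with $T$, use (B.1) to split each $A_kx_k$ into a Gaussian part, with entries $\tilde O(1)$, and a remainder of norm $\tilde O(\sqrt N)$. If $x_k$ is flat, its remainder also has entries $\tilde O(1)$. Now expand $T$.

- The term with no remainder is $\tilde O(N^{-1/2})$.
- The terms with one remainder sum to $B+\tilde O(N^{-1/2})$, by (B.2).
- In any other term, apply Cauchy–Schwarz to two remainders, chosen to include all the non-flat ones. This gives $\tilde O(N/\sqrt{PN})=\tilde O(\kappa^{-1/2})$.

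It remains to bound $B$. Take unit vectors with coordinates $c_s$, and put $q_r=K^{-1}\sum_{s<r}c_s^2$. Let $W_k^r=\sum_S(\prod_{s\in S}c_s)Y_S$, where $S$ contains one index smaller than $r$ from each mode other than $k$. Then $B=\sum_sc_s\beta_s$, where $\beta_s=\langle f_s,W_k^s\rangle$ and $k$ is the mode of $b_s$.

By (B.2), $\beta_s=\langle f_s,W_k^r\rangle+\tilde O(P^{-1/2})$ for every $r\ge s$. For any fixed $\eta>0$, Bessel's and Maclaurin's inequalities therefore give

$$U_r:=\sum_{s\le r}\beta_s^2\le\sum_k|W_k^r|^2+o(1)\le Kq_r^{K-1}+o(1)\le K(q_r+\eta)^{K-1}.$$

Let $\varphi(q)=\sqrt{K-1}\,(q+\eta)^{(K-2)/2}$. Since $\varphi$ is increasing,

$$\sum_s\varphi(q_s)c_s^2\le K\int_0^1\varphi\le\sigma_\star(1+\eta)^{K/2}.$$

The bound on $U_s$ gives

$$\sum_s\frac{\beta_s^2}{\varphi(q_s)}\le\frac1{\sqrt{K-1}}\int_0^{K(1+\eta)^{K-1}}(U/K)^{-\frac{K-2}{2K-2}}\,dU=\sigma_\star(1+\eta)^{K/2}.$$

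Apply Cauchy–Schwarz and let $\eta\to0$. ∎

### B.2 Bounded times

Introduce one *seed* for each initial vector. A *tree* of mode $k$ is either a seed of that mode or a list of $K-1$ trees, one from each other mode. Seeds have height zero, and a list has height one more than its highest entry.

Regard the trees as orthonormal vectors. Define a multilinear form $\mathsf T$ that equals $1$ on $K$ trees if one of them is the list of the others, and $0$ otherwise. Starting from the seeds, define unit vectors $\mathsf z_j$ by

$$\sigma_j^\infty\mathsf z_j=\mathsf T\big(\,\cdot\,,(\mathsf z_l)_{l\in I_j}\big).$$

They have nonnegative coordinates and are supported on trees of height at most $j$.

**Convergence to the tree iteration.** Fix $n$. Run the procedure that starts from the initial vectors $z_l$ and visits all lists of height at most $n$, in order of height. For a list with entries $S$, it submits $P^{-1/2}y\prod_{s\in S}Ab_s$, where each $A$ is the matrix of the appropriate mode.

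Suppose the earlier basis vectors are flat. By (B.1), the submitted vector is $Y_S+\tilde O(\kappa^{-1/2})$ and has entries $\tilde O(P^{-1/2})$. The submitted vectors are thus nearly orthonormal, so both properties survive Gram–Schmidt. Then (B.1) shows that the new basis vector is flat.

It follows that $B$, and hence $T$, equals $\mathsf T+\tilde O(\kappa^{-1/2})$ on this basis. Also, $QF$ maps basis vectors of height less than $n$ into the spaces $V_k$. The first $n$ null steps are good by (A.6). Induction using (3) and (A.1) now shows that, for $j\le n$, the vector $z_j$ is within $\tilde O(\kappa^{-1/2})$ of the vector with coordinates $\mathsf z_j$. Therefore

$$\sigma_j\to\sigma_j^\infty\le\sigma_\star,\qquad C(j,l)\to\langle\mathsf z_j,\mathsf z_l\rangle\ge0.$$

For several initializations, use several seeds per mode. Different runs then have disjoint supports, so their correlations tend to zero.

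**The limit of $\sigma_j^\infty$.** Define $R^\infty,\Sigma^\infty\ge0$ by (5) and (6), using $\sigma_j^\infty$ and the tree correlations. Let $\mathsf f_j=\bigotimes_{l\in I_j}\mathsf z_l$, viewed as a unit vector on lists. We claim that

$$\sigma_j^\infty\mathsf z_j=\mathsf f_j+\sum_s\Sigma^\infty(j,s)\mathsf z_s,\qquad\mathsf z_j=\sum_pR^\infty(j,p)\mathsf f_p+(\text{a multiple of the seed}).$$

The second identity follows from the first by (6). For the first, split $\mathsf T$ according to which argument is the list of the others. The free argument gives $\mathsf f_j$. For an argument $q\in I_j$, insert the second identity at time $q$. Contracting $\mathsf f_p$ with the other inputs gives $\Gamma^\infty(j,p)\mathsf z_s$, where $s\in I_p$ and $s\equiv j$. This reproduces (5).

By positivity, $R^\infty(j,p)\le\langle\mathsf z_j,\mathsf f_p\rangle\le1$, so $\Sigma^\infty\le K-1$. Also $\sigma_1^\infty=1$ and $\sigma_j^\infty\langle\mathsf z_j,\mathsf z_{j-K}\rangle=\sigma_{j-1}^\infty$. Thus $\sigma_j^\infty$ increases to some $\sigma\le\sigma_\star$, and correlations at any fixed lag tend to one.

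Induction on $r$ in (5) and (6) shows that $\Sigma^\infty(j,j-Kr)/\sigma_j^\infty$ converges as $j\to\infty$. The generating function $\tilde h$ of these limits satisfies

$$\tilde h(1-\tilde h)=(K-1)\zeta/\sigma^2,\qquad\text{so}\qquad\tilde h(\zeta)=h(\sigma_\star^2\zeta/\sigma^2).\tag{B.3}$$

Its coefficients are bounded, while its radius of convergence is $\sigma^2/\sigma_\star^2$. Hence $\sigma=\sigma_\star$.

### B.3 Stability

Let $\bar\jmath$ be the first null step that is not good, or $J+1$ if there is none up to $J$. Until the last paragraph of this subsection, all indices are below $\bar\jmath$.

Let $\mathcal W_j=(z_{j-K+1},\dots,z_j)$. Define a symmetric block matrix $\mathcal H_j$ on $(e^\perp)^K$ as follows. Its diagonal blocks vanish. Its $(k,k')$ block is the bilinear form obtained from $T(\mathcal W_j)$ by freeing slots $k,k'$ and projecting each free argument orthogonally to the vector it replaces.

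**Applying Lemma 3.** A procedure can follow the null trajectory by replacing each inverse of $QGQ$ with $\lceil\log^4N\rceil$ terms of its Neumann series. Near good inputs, the update is $N^C$-Lipschitz and the truncation error is at most $N^C2^{-\log^4N}$. So the computed trajectory stays within $N^{-10}$ of $(z_j)$, and we absorb the difference into the $o(1)$ terms.

The procedure can then run the shifted power method on each $\mathcal H_j$. It can do the same on the symmetric dilation of each bilinear form obtained by filling $K-2$ slots of $T$ with null iterates or their differences. There are $\tilde O(1)$ such matrices, each of norm $\tilde O(1)$.

An independent Gaussian starting vector has, whp, overlap at least $N^{-2}$ with a top eigenvector of each matrix. So $\tilde O(1)$ rounds produce vectors, with blocks in the spaces $V_k$, whose Rayleigh quotients are within $o(1)$ of the top eigenvalues.

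By Lemma 3, each of these bilinear forms has norm at most $\sigma_\star$ times the product of the norms of the inserted vectors, plus $o(1)$. Consequently,

$$\|QH_{jl}Q\|+\|\mathcal H_j\|\le C,\qquad\|\mathcal H_j-\mathcal H_{j-1}\|\le C|z_j-z_{j-K}|+o(1).\tag{B.4}$$

Lemma 3 also gives $\sigma_j=T(\mathcal W_j)+o(1)\le\sigma_\star+o(1)$.

Fix a small $\eta>0$. By B.2 and (A.4), there is $j_0$ such that whp $\sigma_j\ge\sigma_\star-\eta$ for $j\ge j_0$. Since $\sigma_jC(j,j-K)=\sigma_{j-1}+o(1)$, we obtain

$$|z_j-z_{j-K}|\le C\sqrt\eta\qquad(j>j_0).\tag{B.5}$$

Let $v$ be a unit vector whose blocks lie in the spaces $V_k$ and are orthogonal to those of $\mathcal W_j$. Averaging $B(\mathcal W_j+uv)$ and $B(\mathcal W_j-uv)$, for $0<u<1$, gives

$$\sigma_\star-\eta+\tfrac{u^2}2v^{\mathsf T}\mathcal H_jv\le\sigma_\star\big(1+\tfrac{u^2}2\big)+Cu^4+o(1).$$

Take $u=\eta^{1/4}$ and apply this to the projected output of the power method. We conclude that

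$$\mathcal H_j\preceq(\sigma_\star+C\sqrt\eta)I\qquad(j\ge j_0).$$

**A Lyapunov function for (4).** For small $\eta$,

$$\mathcal E_j(v):=(\sigma_\star+2\eta^{1/4})|v|^2-v^{\mathsf T}\mathcal H_jv\ \ge\ \eta^{1/4}|v|^2.$$

An unforced step of (4) replaces one block of $v=(v_{j-K},\dots,v_{j-1})$ by the corresponding block of $\sigma_j^{-1}\mathcal H_jv$. The minimizer of $\mathcal E_j$ over that block has the same form, with $\sigma_\star+2\eta^{1/4}$ in place of $\sigma_j$. The two differ by $O(\eta^{1/4}|v|)$, which costs $O(\sqrt\eta|v|^2)$ in $\mathcal E_j$. Together with (B.4) and (B.5), this gives

$$\mathcal E_j(v^{\rm new})\le\mathcal E_{j-1}(v)+C\sqrt\eta\,|v|^2\le(1+C\eta^{1/4})\,\mathcal E_{j-1}(v).$$

By (B.4), the first $j_0$ steps cost a constant factor. Since $\eta$ is arbitrary, (b) holds for $j<\bar\jmath$. In particular $\|\Phi_{jl}\|\le N^{o(1)}$.

An additive error at step $l$ of (4) acts as a force on the next $K-1$ steps, so it is amplified by at most $N^{o(1)}$. Apply this to (A.5), where the relative error $\tilde O(\kappa^{-1/2})$ can be absorbed. We get

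$$|z_j-z_j^\mu|\le N^{o(1)}P^{-1/2}\tag{B.6}$$

for $j<\bar\jmath$. If $\bar\jmath\le J$, Lemma 2 would make step $\bar\jmath$ good. Hence $\bar\jmath=J+1$ whp, and (b) follows.

### B.4 The response function

It remains to prove (6) up to $o(1)$, uniformly for $j\le J$.

Collect the blocks $\Phi_{jl}$ and $H_{jl}$ into matrices $\Phi$ and $H$, and let $S=\operatorname{diag}(Q_j/\sigma_j)$. Then $\Phi=(I-SH)^{-1}S$, and $(I-SH)^{-1}=I+\Phi H$ has norm at most $N^{o(1)}$.

Let primes denote the same matrices built from $z^\mu$ without sample $\mu$. Let $O_\mu$ be the contribution of sample $\mu$ to $H$, which has norm $\tilde O(\kappa^{-1/2})$. By (A.2), Lemma 2 and (B.6), both $H-H'-O_\mu$ and $S-S'$ have norm at most $N^{o(1)}/\kappa$. Therefore

$$\Phi=\Phi'+\Phi'O_\mu\Phi'+O(N^{o(1)}/\kappa).$$

For $q\in I_j$ and $l\equiv j$, insert this expansion into

$$\frac1N\operatorname{tr}(H_{jq}\Phi_{ql})=\frac{\sqrt\kappa}P\sum_\mu y_\mu w_\mu^{jq}\,\frac{(a_\mu^q)^{\mathsf T}\Phi_{ql}a_\mu^j}N.$$

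The matrix $\Phi'$ is independent of sample $\mu$. By Hanson–Wright, $N^{-1}(a_\mu^q)^{\mathsf T}\Phi'_{qp}a_\mu^p$ is $O(N^{-1/2+o(1)})$ if $q\not\equiv p$, and is $R(q,p)+O(N^{o(1)}\kappa^{-1/2})$ if $q\equiv p$.

The zeroth-order term thus contributes $O(N^{o(1)}\sqrt{\kappa/N})$, and the remainder contributes $O(N^{o(1)}\kappa^{-1/2})$. Both vanish. Up to $o(1)$, the first-order term is

$$\sum_{p\equiv q}\ \sum_{s\in I_p,\ s\equiv j}R(q,p)R(s,l)\,\frac1P\sum_\mu y_\mu^2w_\mu^{jq}w_\mu^{ps}.$$

By Lemma 1, the last average is $\Gamma(j,p)+\tilde O(\kappa^{-1/2})$. Now take traces in (4). Since $I-Q_j$ has rank two, we obtain (6).

For fixed indices, induction gives $\Sigma\to\Sigma^\infty$, which completes (a). For large $j\le J$, the value $\sigma_j$ is close to $\sigma_\star$, and correlations at fixed lags are close to one by (B.5). The induction that gave (B.3) then gives (c). ∎

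## Appendix C. Proof of Proposition 2

**The noise.** Let $\mathcal F$ be generated by the initial vectors and by all $Qa_\mu^k$, $|\alpha_\mu^k|$, $\prod_k\alpha_\mu^k$ and $\nu_\mu$. The null trajectory and $\Phi$ are $\mathcal F$-measurable.

Given $\mathcal F$, the signs $\varsigma_\mu^k$ of $\alpha_\mu^k$ are independent across samples, and within each sample they are uniform subject to a prescribed product. Since $K\ge3$, the sign vectors of any two modes are independent and uniform.

Define $\xi_j$ by $F(Z_j)=\sigma_jG(Z_j)z_j+\xi_je$. Explicitly,

$$\sqrt N\xi_j=P^{-1/2}\sum_\mu\varsigma_\mu^j|\alpha_\mu^j|\,w_\mu(Z_j)\Big(y_\mu-\sigma_j\kappa^{-1/2}w_\mu(Z_j)\langle a_\mu^j,z_j\rangle\Big).$$

Given $\mathcal F$, this is a sum of independent centered terms of size $\tilde O(P^{-1/2})$. The conditional covariance of $\sqrt N\xi_j$ and $\sqrt N\xi_s$ vanishes if $j\not\equiv s$. Otherwise it is $\omega\prod_{b=1}^{K-1}C(j-b,s-b)+o(1)$, by Lemma 1.

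Lindeberg's theorem gives the Gaussian limit. It is independent of the initial overlaps, which are $\mathcal F$-measurable and, after scaling, asymptotically independent standard Gaussians. Hoeffding's and Chebyshev's inequalities give the two tail bounds. By B.2, the limits for different initializations are independent.

**Comparison with the null trajectory.** We show by induction that every step $j\le J$ before $\tau$ is good, and that

$$|x_j-z_j|\le N^{o(1)}\bar m_j,\qquad|d_j|\le N^{o(1)}P^{-1/2}.\tag{C.1}$$

Fix a small $\varepsilon>0$, and assume these bounds before step $j$ with factor $N^\varepsilon$. Put $D=\sum_{l\in I_j}|x_l-z_l|$. From (3),

$$G(X_j)(\lambda_jx_j-\sigma_jz_j)=F(X_j)-F(Z_j)+\xi_je-\sigma_j\big(G(X_j)-G(Z_j)\big)z_j.$$

By (A.1) and (A.3),

$$\lambda_jx_j=\sigma_jz_j+\sum_lH_{jl}(x_l-z_l)+(\xi_j+\pi_j)e+\tilde O\big((D+|\xi_j|+|\pi_j|)(\kappa^{-1/2}+D)\big).\tag{C.2}$$

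Thus $\lambda_jm_j=(1+o(1))\pi_j+\tilde O(D+|\xi_j|)$ and $1/2\le\lambda_j\le C+2|\pi_j|$. It follows that

$$|m_j|\le\tilde O(N^{\varepsilon})\bar m_{j-1}+3|\pi_j|\quad(j\le\tau),\qquad|\pi_j|\le\tilde O(N^{\varepsilon})\bar m_j\quad(j<\tau).\tag{C.3}$$

For $j<\tau$, normalize (C.2) and put $v_j=Qx_j-z_j$. With errors $\tilde O(N^{2\varepsilon})\bar m_j(\kappa^{-1/2}+\bar m_j)$, we have

$$v_j\approx\sigma_j^{-1}Q_j\sum_lH_{jl}(v_l+m_le),\qquad\sigma_jm_j\approx\xi_j+\pi_j+\sum_le^{\mathsf T}H_{jl}(v_l+m_le).\tag{C.4}$$

For small $\varepsilon$ these errors are $o(\bar m_j)$, and initially $v_l=O(m_l^2)$. Proposition 1(b), with $\theta$ close enough to one, gives $|v_j|\le N^{\varepsilon/2}\bar m_j$. This closes the first bound in (C.1).

By (A.2), the coefficients in (A.5) are then within $N^{-c}$ of those in (4). Proposition 1(b) closes the second bound in the same way, and step $j$ is good. Since $\varepsilon$ is arbitrary, the factors in (C.3) are $N^{o(1)}$ and the errors in (C.4) are $O(E_j)$.

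**The kernel.** Solve the first equation of (C.4) and substitute into the second. Up to a total error $O(E_j)$, the coefficient of $m_s$ is

$$\mathbf 1\{s\in I_j\}\,e^{\mathsf T}H_{js}e+\sum_{q\in I_j}\ \sum_{p:\,s\in I_p}e^{\mathsf T}H_{jq}\Phi_{qp}H_{ps}e.$$

The first term is a sum with independent signs $\varsigma_\mu^j\varsigma_\mu^s$, so it is $\tilde O(N^{-1/2})$.

For the second, write $QH_{ps}e=U\varsigma^s$ and $QH_{jq}^{\mathsf T}e=U'\varsigma^j$. The $N\times P$ matrices $U,U'$ are $\mathcal F$-measurable and have norm $\tilde O(N^{-1/2})$. Each summand is therefore a bilinear form in the signs, whose matrix has Frobenius norm at most $N^{-1/2+o(1)}$. By Chebyshev's inequality, all $\tilde O(1)$ of these forms are within $N^{-1/2+o(1)}$ of their conditional means.

The mean vanishes if $s\not\equiv j$. If $s\equiv j$, it equals $\operatorname{tr}(\Phi_{qp}UU'^{\mathsf T})$, where

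$$NUU'^{\mathsf T}=\frac1P\sum_\mu y_\mu^2(\alpha_\mu^j)^2w_\mu^{ps}w_\mu^{jq}\,Qa_\mu^p(a_\mu^q)^{\mathsf T}Q.$$

By Lemma 1, this matrix is within $\tilde O(\kappa^{-1/2})$ of $\omega\Gamma(j,p)Q$ if $p\equiv q$, and of a bounded rank-one matrix otherwise. So the coefficient of $m_s$ is

$$\omega\Sigma(j,s)\mathbf 1\{s\equiv j\}+O(N^{o(1)}\kappa^{-1/2}).$$

This proves (7). ∎

## Appendix D. Proof of Theorems 1 and 2

Set $\rho=1$ when $\Delta\ge1$. Let

$$m_c=\big(\kappa/(1+\Delta)\big)^{-1/(2K-4)},\qquad\text{so that}\qquad\frac{|\pi_j|}{m_c}=\prod_{l\in I_j}\frac{|m_l|}{m_c}.\tag{D.1}$$

For $\Delta<1$ we have $\rho^{t_\star}\asymp m_c\sqrt N$. We always take $\gamma<\delta/(3K-6)$, so that $m_c^{2/3}<N^{-\gamma}$, and we take $C_0$ large enough to cover all times considered.

Put $M_{j,r}=\omega\Sigma(j,j-Kr)/\sigma_j$. By Proposition 1, $|M_{j,r}|\le C_\vartheta\vartheta^r$ for every $\vartheta>1$, and $M_{j,r}$ is close to $\omega h_r$ for fixed $r$ and large $j$.

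### D.1 Upper bound

Fix $\rho_+>\rho$ and $0<c'<c$. We claim that whp

$$|m_k^t|\le N^{-1/2+c'}\rho_+^t\qquad\text{as long as }\ \rho_+^t\le m_cN^{1/2-c}.\tag{D.2}$$

For bounded $t$, this follows from (C.3). For large $j$ we have $\sum_r|M_{j,r}|\rho_+^{-r}\le1-c''$, because $\omega h(1/\rho_+)<1$.

Assume (D.2) before update $j$. Then (C.3) gives $j<\tau$, so (7) applies. Each of $\xi_j$, $\pi_j$ and $E_j$ is $o(N^{-1/2+c'}\rho_+^t)$, which closes the induction.

When $\Delta\ge1$, letting $\rho_+\downarrow1$ and $c'\downarrow0$ proves Theorem 2.

### D.2 Selection of the growing solution

From now on, $\Delta<1$. Fix $\rho_-\in(1,\rho)$ and $\vartheta\in(1,\rho_-)$. Since $\omega h(1/\rho_-)>1$, we can choose $r_0$ and numbers $0<h_r'<\omega h_r$ with $\sum_{r\le r_0}h'_r\rho_-^{-r}\ge1$.

Put $c_0=(h_1'/\rho_-)^{r_0}$. For a sequence that is nonnegative from time $s-r_0$ on, induction shows that

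$$n_t\ge\sum_{r\le r_0}h_r'n_{t-r}\ \ (s<t\le t')\qquad\Longrightarrow\qquad n_{t'}\ge c_0\rho_-^{t'-s}n_s.\tag{D.3}$$

By Propositions 1 and 2, for each mode the sequence $\sqrt Nm_k^t$ converges in finite-dimensional distributions to a centered Gaussian process $\mathsf m_t$. This process solves the linear part of (7), and different modes are independent. Set $\mathsf m_t=0$ before its first term, and let $\|\cdot\|$ denote the $L^2$ norm.

Each $\mathsf m_t$ is a combination, with nonnegative coefficients, of nonnegatively correlated Gaussians. For large $t$, every coefficient sequence satisfies the hypothesis of (D.3), also with a rate $\rho_1\in(\rho_-,\rho)$ in place of $\rho_-$. Hence

$$\|\mathsf m_s\|\le C\rho_1^{s-t}\|\mathsf m_t\|\quad(s\le t),\qquad\|\mathsf m_t\|\ge c\rho_1^t\quad(t\ge1).\tag{D.4}$$

By dominated convergence, $\|\mathsf m_t-\omega\sum_rh_r\mathsf m_{t-r}\|=o(\|\mathsf m_t\|)$. Now use the factorization

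$$1-\rho\zeta=\big(1-\omega h(\zeta)\big)\,\frac{\omega\sqrt{1-\zeta}+\omega-2}{2(\omega-1)}.$$

The last factor has absolutely summable coefficients. Convolving with them gives

$$\|\mathsf m_t-\rho\,\mathsf m_{t-1}\|=o(\|\mathsf m_t\|).$$

Fix $\eta>0$. The last estimate, (D.4), Chebyshev's inequality and Gaussian anti-concentration give a constant $B_0\ge1$ with the following property. For every $r_1$ and all large $t_1$, with probability at least $1-\eta$, every mode satisfies:

1. $\mathsf m_s$ has one strict sign for $t_1-r_1\le s\le t_1$;
2. $|\mathsf m_s|<B_0\rho_-^{s-t_1}|\mathsf m_{t_1}|$ for all $s<t_1$;
3. $|\mathsf m_{t_1}|>\rho_-^{t_1}$.

These conditions are open, so they hold for $\sqrt Nm_k^t$ with probability at least $1-\eta-o(1)$.

Call a run *aligned* if $\prod_km_k^{t_1}>0$. In the limit, alignment has probability $1/2$ and is independent across initializations.

### D.3 Lower bound

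Work on conditions 1–3 and on the complement of the event in (8), with $j_0=Kt_1$. For large $t_1$, this has probability at least $1-2\eta-o(1)$. In each mode, let $n_t=m_k^t\operatorname{sgn}(m_k^{t_1})$.

We prove by induction over the updates that, for $t_1<t\le(1-\varepsilon)t_\star$,

$$n_t\ge\sum_{r\le r_0}h_r'n_{t-r}.\tag{D.5}$$

The induction hypothesis, (D.3) and conditions 1–3 give

$$|n_{t-r}|\le(B_0/c_0)\rho_-^{1-r}n_{t-1},\qquad n_{t-1}\ge c_0\rho_-^{t-1}N^{-1/2}.$$

Let $c_1=(\omega h_1-h_1')/3$. Choose $r_1\ge r_0$ so that the lags $r>r_1$ contribute at most $c_1n_{t-1}$ to $n_t$ in absolute value. Then take $t_1$ large enough that

$$M_{j,1}\ge h_1'+2c_1,\qquad M_{j,r}\ge h_r'\ \ (r\le r_0),\qquad M_{j,r}\ge0\ \ (r\le r_1),\qquad|\xi_j|/\sigma_j\le c_1n_{t-1}/2.$$

If $\rho_\pm$ are close enough to $\rho$, then (D.1) and (D.2) give $|\pi_j|+E_j=o(n_{t-1})$. So (7) implies (D.5).

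Thus $n_t\ge c_0\rho_-^tN^{-1/2}$. For $t\le t_1$, the limits $\mathsf m_t$ are nondegenerate Gaussians. Since $\eta$ is arbitrary and $\rho_\pm$ can be arbitrarily close to $\rho$, Theorem 1(i) follows.

For an aligned run and small $\varepsilon$, the induction continues beyond $(1-\varepsilon)t_\star$ for as long as $\bar m_j\le m_c^{2/3}$. Indeed, from then on $n_{t-1}\ge m_cN^{-\varepsilon}$, while $E_j\le N^{o(1)}m_c^{4/3}$, and $\pi_j$ has the sign of the mode being updated. In this range we therefore have (D.5), and also

$$|m_j|\ge|\pi_j|/\sigma_j.\tag{D.6}$$

### D.4 Takeover by the nonlinear term

Consider an aligned run. Choose a small $\beta>0$ with $\beta K^{K+1}<\delta/(6K-12)$. Take $\gamma=\beta/8$, and apply D.3 with $\varepsilon<\beta/(8K^2)$.

Let $j_1$ be the first update with $|m_j|\ge m_cN^\beta$. By (D.2) and (D.5), it occurs after iteration $(1-\varepsilon)t_\star$ and, for $\rho_-$ close to $\rho$, by iteration $(1+O(\beta))t_\star$.

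By (C.3) and (D.1),

$$\bar m_{j_1+i}\le m_cN^{\beta K^{i+1}}\le m_c^{2/3}\qquad(0\le i\le K).$$

So (D.6) applies to these updates and gives $|m_j|\ge N^{-K\varepsilon}|m_{j-1}|$. Consequently, for $j_1\le j\le j_1+K$,

$$|m_j|\ge m_cN^{\beta/2},\qquad|m_j|\ge N^{-\beta/8}\bar m_j.\tag{D.7}$$

Now let $j_1+K<j<\tau$, and suppose (D.7) holds for the inputs. Then (D.1) gives $|\pi_j|\ge N^{3\beta/8}\bar m_{j-1}$. The second bound in (C.3) forces $|m_j|\ge N^{\beta/4}\bar m_{j-1}$. Hence (D.7) persists, and $\tau\le j_1+O(1)$.

By (C.1) and (A.6), any bounded number of steps from $\tau$ on are good. For flat inputs, (A.1) gives

$$\lambda_jx_j=\pi_je+\tilde O(1).\tag{D.8}$$

At $j=\tau+1$ we have $|\pi_j|\ge N^{\beta/2-\gamma}$. So $|m_j|=1-o(1)$, and $m_j$ has the sign of $\pi_j$. The same reasoning applies to each later update.

After $K$ more updates, $\lambda_j\asymp\sqrt\kappa$. Then (A.6) is a contraction, so all steps up to $J$ are good, and (D.8) gives $m^t\ge1-\tilde O(1/\kappa)$. Since $\beta$ and $\eta$ are arbitrarily small, this proves the first assertion of (ii).

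### D.5 Exact convergence without noise

Let $\Delta=0$. Changing the signs of inputs changes only the sign of the output, so assume that the inputs are close to $e$.

At $X^\star=(e,\dots,e)$ we have $\bar F(X^\star)=\sqrt\kappa\,\bar G(X^\star)e$. Put $D=\sum_{l\in I_j}|x_l-e|$. Since $\sqrt\kappa-\pi_j=O(\sqrt\kappa D)$, (A.1) gives

$$F(X_j)-\pi_jG(X_j)e=\bar F(X_j)-\pi_j\bar G(X_j)e=\tilde O(D).$$

Thus $\lambda_jx_j=\pi_je+\tilde O(D)$, and $|x_j-e|\lesssim\kappa^{-1/2}D$.

After a bounded number of iterations, the errors are below $N^{-1/2}$. Flatness is then automatic, and since Lemma 1 is uniform, the contraction continues for all time. The fitted tensor is $\lambda_j/\sqrt\kappa$ times the product of the $K$ current directions, so it converges to the target.

This completes (ii). Part (iii) follows from the asymptotic independence of alignment across runs. ∎

## Appendix E. Proof of Theorem 3

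Condition on the past, so that the inputs of update $j$ are fixed unit vectors. Each estimate below fails with probability smaller than any power of $1/N$.

Write the fresh covariate matrix of the updated mode as $[\alpha,A]$. Let $W=\operatorname{diag}(w_\mu(X_j))$ and $\Omega=\operatorname{diag}(\prod_{l\in I_j}\alpha_\mu^l)$, so that $\sqrt{1+\Delta}\,y=\Omega\alpha+\sqrt\Delta\,\nu$. Let $\Pi$ project onto the orthogonal complement of the range of $WA$. The least-squares solution $u$ satisfies

$$\langle u,e\rangle=\frac{\alpha^{\mathsf T}W\Pi y}{\alpha^{\mathsf T}W\Pi W\alpha}.$$

The pair $(\alpha,\nu)$ is independent of $(W,\Omega,\Pi)$, so Hanson–Wright applies to both forms.

The denominator is $\operatorname{tr}(W^2\Pi)+\tilde O(\sqrt{P'})$. This is at least $cP'$, because the trace is at least the sum of the smallest $P'/2$ values of $w_\mu^2$.

The numerator is $(1+\Delta)^{-1/2}\operatorname{tr}(W\Pi\Omega)+\tilde O(\sqrt{P'})$. Given $A$ and the values $\langle a_\mu^l,x_l\rangle$, the entries of $\Omega$ are independent with means $w_\mu\prod_lm_l$. Truncation and Hoeffding's inequality then give

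$$|\langle u,e\rangle|\lesssim\prod_l|m_l|+P'^{-1/2}.$$

The normal matrix has norm $\tilde O(P')$, and $|A^{\mathsf T}Wy|\ge c\sqrt{NP'}$ because $A$ is independent of $Wy$. So $|u|^{-1}\lesssim\sqrt{P'/N}$, and

$$|m_j|\lesssim\sqrt{P'/N}\prod_{l\in I_j}|m_l|+N^{-1/2}.$$

Fix $0<\varepsilon'<\varepsilon/(2K)$. If all inputs have overlap at most $N^{-1/2+\varepsilon'}$, the first term is at most $N^{-1/2}$, and so $|m_j|\le N^{-1/2+\varepsilon'}$. Induction and a union bound over $KN^C$ updates finish the proof. ∎
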